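# A Short Proof of Identifiability for the Latent Theme Dictionary Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data record what an individual does and when. In the latent theme dictionary model of Fang and Ying, such a record is a list of sentences, each assembled from hidden event patterns with class-specific probabilities. Their main theorem states that the dictionary and the parameters are identifiable under certain combinatorial and rank conditions. We give a short, self-contained proof. Repeated sentences separate the latent classes, and within a class the pattern probabilities are read off in order of length. The proof uses no tensor decomposition theorem and covers pattern probabilities equal to zero or one. It also gives the exact condition for identifiability: no pattern or class is idle, and no two classes coincide.

## 1. Introduction

*Process data* are the timed sequences of actions stored in a log file, for example while an examinee works on an interactive test item. Certain runs of actions recur, and different groups of examinees favor different runs. Neither the runs nor the groups are marked in the file, so a model for them is interpretable only if the distribution of the data determines both.

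Deng, Geng and Liu (2014) introduced the theme dictionary model for unordered sets of items, and Yang and Deng (2023) extended it. Fang and Ying (2019) added order, time stamps and latent classes, obtaining the latent theme dictionary model (LTDM). Their identifiability proof, the only one we know of, treats each kind of parameter separately. It finds the speeds from exponential tails and the dictionary from a case analysis of extremal sentences. It then finds the single-event probabilities by the theorem of Kruskal (1977), and the remaining probabilities from further linear systems. A separate line of work concerns mixtures in which several observations share a component. Teicher (1963) treated binomial mixtures, and Vandermeulen and Scott (2019) showed that $2J-1$ observations per group identify an arbitrary mixture of $J$ components.

This paper starts from the fact that the sentences of one examinee form such a group. The classes can therefore be separated first, by a few lines of algebra that ignore patterns altogether. What remains is a one-class problem, and it is triangular in the pattern length. One further lemma on strings handles patterns of probability one, which the original proof does not reach because it divides by $1-\theta$.

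Several ingredients are borrowed. Lemma 1 is the grouped-sample result of Vandermeulen and Scott, proved here by the usual interpolation trick. The use of odds and of induction on pattern length comes from Fang and Ying. So does the idea, used in Lemma 3, of moving a pattern next to a longest stretch that avoids a given event. Our contribution is the reduction to one class and the one-class argument of Lemmas 2 and 3.

Section 2 recalls the model, Section 3 states the results, and Section 4 comments on their scope. Appendix A reviews the original conditions, and Appendix B contains the proofs.

## 2. Latent Theme Dictionary Model

Let $\mathcal E$ be a finite set of events. A *sentence* is a possibly empty string of events, and a *pattern* is a nonempty one. Throughout we keep the following assumption of Fang and Ying, under their label.

**A2.** No event occurs twice in the same pattern.

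Let $\mathcal W$ be the finite set of all such patterns, and write $|w|$ for the length of $w$. An LTDM consists of a dictionary $\mathcal D\subseteq\mathcal W$, a number $\kappa>0$, and $J$ classes. Class $j$ has a weight $\pi_j>0$, with $\sum_j\pi_j=1$, a rate $\lambda_j>0$, and a vector $\theta_j=(\theta_{jw})\in[0,1]^{\mathcal W}$ that vanishes outside $\mathcal D$.

An examinee belongs to class $j$ with probability $\pi_j$. Independently of the class, the number $K$ of sentences is Poisson with mean $\kappa$. Given class $j$ and $K$, the sentences are generated independently as follows.

1. Each pattern $w$ is selected independently with probability $\theta_{jw}$.
2. The selected patterns are concatenated in uniformly random order.
3. Each event receives an independent exponential gap time with rate $\lambda_j$.

As in the likelihood and the proof of Fang and Ying, we observe $K$, the $K$ sentences (including empty ones) and the gap times. The class and the boundaries between patterns are hidden.

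For $S\subseteq\mathcal W$, let $\mathcal L(S)$ be the set of sentences obtained by concatenating all members of $S$, once each, in some order. Thus $\mathcal L(\emptyset)$ contains only the empty sentence. Let $q(E\mid S)$ be the fraction of the $|S|!$ orderings that spell $E$, so that $q(E\mid S)>0$ exactly when $E\in\mathcal L(S)$. A class with vector $\theta$ produces the sentence $E$ with probability

$$
P_\theta(E)=\sum_{S\subseteq\mathcal W}q(E\mid S)\prod_{w\in S}\theta_w\prod_{w\notin S}(1-\theta_w). \tag{1}
$$

Let $Q_j$ be the law of one sentence of class $j$ together with its gap times. Given $K=k$, the data have law

$$
\sum_{j=1}^J\pi_j\,Q_j^{\otimes k}. \tag{2}
$$

**Example 1.** Take $\mathcal D=\{a,b,ab\}$ with all $\theta_w<1$, and put $\varphi_w=\theta_w/(1-\theta_w)$. Relative to the empty sentence, the sentences $a$, $b$ and $ab$ have probabilities
$$\varphi_a,\qquad \varphi_b,\qquad \varphi_{ab}+\tfrac12\varphi_a\varphi_b .$$
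The first two give $\varphi_a$ and $\varphi_b$, and the third then gives $\varphi_{ab}$. Lemma 2 is the general form of this calculation.

## 3. Identifiability

**Definition 1.** An LTDM is *identifiable* if every $J$-class LTDM with the same distribution of the data and with $|\mathcal D'|\le|\mathcal D|$ has $\mathcal D'=\mathcal D$, $\kappa'=\kappa$, and the same triples $(\pi_j,\theta_j,\lambda_j)$ up to a permutation of the classes.

Fang and Ying further require the competing model to satisfy their Assumption A1 and to generate the same set of sentences. Definition 1 admits more competitors, so it implies identifiability in their sense.

Consider three nondegeneracy conditions.

**N1.** Every $w\in\mathcal D$ has $\theta_{jw}>0$ for some $j$.

**N2.** Every class $j$ has $\theta_{jw}>0$ for some $w$.

**N3.** The pairs $(\theta_j,\lambda_j)$, $j=1,\dots,J$, are distinct.

**Theorem 1.** *An LTDM is identifiable if and only if N1–N3 hold.*

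Conditions N1 and N2 are tacit in Fang and Ying (2019). Their proof takes $\mathcal D$ to be the union of the class dictionaries, and it reads each rate from a sentence emitted by the class. Their statement has to be understood with these two conventions, because it is false without them. For instance, take $\mathcal D=\{a\}$, $(\theta_{1a},\theta_{2a})=(1/2,0)$ and $(\lambda_1,\lambda_2)=(1,2)$. All their listed conditions hold, yet $\lambda_2$ has no effect on the data. Appendix B shows that N1 and N2 are necessary under their definition as well as ours.

Their Condition C1 implies N3 (Appendix A), which gives their main theorem.

**Corollary 1** (Fang and Ying, 2019, Theorem 1). *An LTDM with no idle pattern or class (N1, N2) that satisfies A1, A2, C1 and C2 is identifiable.*

Assumption A1 and Condition C2 play no part in the proof. Condition C1 is also stronger than needed, as the next example shows.

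**Example 2.** In the fourth simulation setting of Fang and Ying, Classes 1 and 2 have the same rate and the same single-event probabilities. Hence C1 fails, and the setting is described there as not identifiable. However, the two classes differ on the patterns $[1\ 2]$ and $[2\ 3]$, and N1–N3 hold. The model is therefore identifiable. The merging of these classes in their experiment must come from the finite sample or from the algorithm.

## 4. Discussion

We have reduced the identifiability of the LTDM to the injectivity of $\theta\mapsto P_\theta$ and proved that injectivity on the whole cube $[0,1]^{\mathcal W}$.

Assumption A2 enters only through Lemma 3, which is needed only when some pattern has probability one. If all true probabilities are below one, the proof works for arbitrary patterns, with $\mathcal W=\mathcal D\cup\mathcal D'$. At probability one some restriction is unavoidable: the dictionaries $\{a,aa\}$ and $\{aaa\}$ then both produce only $aaa$.

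Two limitations should be noted. First, it matters that the model records empty sentences. If they were discarded, then for $J=1$ and $\mathcal D=\{a\}$ the data would depend on $\kappa$ and $\theta_{1a}$ only through their product. Second, our results concern the population distribution. We do not revisit the consistency theorem or the algorithm of Fang and Ying.

## Appendix A: Conditions C1 and C2

Fang and Ying sort the classes into groups with a common rate, and impose conditions on each group $G$ with at least two members.

- **C1** asks for a partition of the single-event patterns into sets $I_1,I_2,I_3$ with two properties. Certain short sentences drawn from different sets must split into patterns in only one way. Each matrix $\big(\theta_{je}/(1-\theta_{je})\big)_{e\in I_r,\,j\in G}$, $r=1,2,3$, must have full column rank.
- **C2** asks for similar splitting and rank properties for every longer pattern.
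- **A1** asks that certain sentences built from the pooled patterns of $G$ can be built from the patterns of a given class in $G$. It holds automatically for a class that is alone in its group.

We use only the rank requirement in C1. A matrix of full column rank has distinct columns, so two classes with the same rate have different vectors $\theta_j$. This is N3, and so Corollary 1 follows from Theorem 1.

## Appendix B: Proofs

Theorem 1 rests on two lemmas, one for separating the classes and one for a single class. We state them, deduce the theorem, and then prove them.

**Lemma 1.** *Let $R_1,\dots,R_n$ be distinct probability measures on one space. If $\sum_i c_iR_i^{\otimes(n-1)}=0$, then every $c_i$ is zero.*

**Lemma 2.** *If $\theta,\theta'\in[0,1]^{\mathcal W}$ and $P_\theta=P_{\theta'}$, then $\theta=\theta'$.*

**Proof of Theorem 1.** *Sufficiency.* Assume N1–N3, and mark a competing model by primes. The probability of $K=0$ gives $\kappa'=\kappa$. Every value of $K$ has positive probability, so the mixtures (2) of the two models agree for every $k$. Subtract them, collect equal measures, and apply Lemma 1. This gives

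$$
\sum_{j=1}^J\pi_j\,\delta_{Q_j}=\sum_{j=1}^J\pi'_j\,\delta_{Q'_j}, \tag{3}
$$

where $\delta_Q$ is the point mass at $Q$.

The law $Q_j$ determines $\theta_j$ by Lemma 2. It also determines $\lambda_j$: by N2 a nonempty sentence has positive probability, and its first gap time is exponential with rate $\lambda_j$. By N3, the left side of (3) therefore has $J$ distinct atoms. So $Q'_1,\dots,Q'_J$ are these atoms in some order, with the same weights, and the triples $(\pi_j,\theta_j,\lambda_j)$ agree up to a permutation. Finally, N1 gives $\mathcal D\subseteq\mathcal D'$, and $|\mathcal D'|\le|\mathcal D|$ gives equality.

*Necessity.* If N1 fails, delete an unused pattern. If N2 fails, give an idle class a rate different from all of $\lambda_1,\dots,\lambda_J$. If N3 fails, take two identical classes and move a little weight to one of them whose weight is at least that of the other. In each case the new model has the same distribution and is not a relabeling of the old one. These changes also preserve A1 and the set of sentences, so they are admissible under the definition of Fang and Ying. ∎

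**Proof of Lemma 1.** By symmetry it suffices to show $c_1=0$. For each $i\ge2$ choose a set $A_i$ with $R_1(A_i)\ne R_i(A_i)$. The function
$$\prod_{i=2}^n\big(\mathbf 1_{A_i}(x_i)-R_i(A_i)\big)$$
has integral $\prod_{i=2}^n\big(R_h(A_i)-R_i(A_i)\big)$ under $R_h^{\otimes(n-1)}$. This is zero for $h\ge2$ and nonzero for $h=1$. Hence $c_1=0$. ∎

To allow probabilities equal to one in Lemma 2 we need the following fact, which is proved last.

**Lemma 3.** *If $F,F'\subseteq\mathcal W$ and $\mathcal L(F)=\mathcal L(F')$, then $F=F'$.*

**Proof of Lemma 2.** Let $F=\{w:\theta_w=1\}$, and define $F'$ from $\theta'$ in the same way. The shortest sentences of positive probability under $P_\theta$ form the set $\mathcal L(F)$, and their total probability is $c=\prod_{w\notin F}(1-\theta_w)>0$. Hence $F'=F$ by Lemma 3, and $c$ is the same for $\theta'$. (If $F=\emptyset$, the empty sentence has positive probability, so $F'=\emptyset$ without Lemma 3.)

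For $w\notin F$, put $\varphi_w=\theta_w/(1-\theta_w)$ and $\varphi'_w=\theta'_w/(1-\theta'_w)$. Dividing (1) by $c$ and subtracting gives, for every sentence $E$,

$$
\sum_{T\subseteq\mathcal W\setminus F}q(E\mid F\cup T)\Big(\prod_{u\in T}\varphi_u-\prod_{u\in T}\varphi'_u\Big)=0. \tag{4}
$$

Suppose $\varphi\ne\varphi'$, and fix an order on $\mathcal E$. Among the shortest patterns on which $\varphi$ and $\varphi'$ differ, let $w$ be the lexicographically last. Let $E$ be the lexicographically last member of $\mathcal L(F\cup\{w\})$.

Consider a nonzero term of (4). Its set $T$ has total length $|w|$ and contains a pattern $u$ with $\varphi_u\ne\varphi'_u$. By the choice of $w$, this forces $T=\{u\}$, $|u|=|w|$ and $u\le w$. If $u<w$, take an ordering of $F\cup\{u\}$ that spells $E$ and replace $u$ by $w$. The result is a member of $\mathcal L(F\cup\{w\})$ later than $E$, which is impossible. So (4) reduces to
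$$q(E\mid F\cup\{w\})\,(\varphi_w-\varphi'_w)=0,$$
although both factors are nonzero. Thus $\varphi=\varphi'$, and so $\theta=\theta'$. ∎

**Proof of Lemma 3.** Write $\mathcal L=\mathcal L(F)=\mathcal L(F')$ and suppose $F\neq F'$. Let $w$ be a shortest pattern lying in only one of the two sets, say $w\in F\setminus F'$, and let $a$ be its first event. Call a pattern an *$a$-pattern* if it begins with $a$. By A2, it contains no second $a$.

*Step 1: $F'$ contains an $a$-pattern $v$ longer than every $a$-pattern of $F$.* List the $a$-patterns of $F$ as $p_1,\dots,p_n$ by nondecreasing length, with $w=p_k$ first among those of its length. By the choice of $w$, the $a$-patterns of $F'$ shorter than $w$ are exactly $p_1,\dots,p_{k-1}$. Take a sentence in $\mathcal L$ that begins with $p_1\cdots p_n$, and write it as an ordering $v_1v_2\cdots$ of $F'$.

Let $i\le k$, and suppose $v_h=p_h$ for all $h<i$. Then $v_i$ starts where $p_i$ does, so it is an $a$-pattern. The $a$-patterns of $F'$ shorter than $p_i$ are already used, so $p_i$ is a prefix of $v_i$. If $i<n$, the event after $p_i$ is $a$, which forces $v_i=p_i$. By induction, $w$ is a prefix of $v_k$, with equality if $k<n$. Since $w\notin F'$, we must have $k=n$ and $|v_k|>|p_n|$. Take $v=v_k$.

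*Step 2: contradiction.* Let $u$ be a longest string, possibly empty, that avoids $a$ and is a prefix of some sentence in $\mathcal L$. Write that sentence as an ordering of $F'$. The prefix $u$ ends before $v$ begins, so moving $v$ to the front gives a sentence in $\mathcal L$ that begins with $vu$.

Now write this new sentence as an ordering of $F$. Its first pattern $p$ is an $a$-pattern, hence shorter than $v$. Thus $v=pz$, where $z$ is nonempty and avoids $a$. Moving $p$ to the end gives a sentence in $\mathcal L$ that begins with $zu$. This prefix avoids $a$ and is longer than $u$, a contradiction. ∎
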